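# On the Generalisation of Simple Genetic Programming Without Bloat Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic programming (GP) without bloat control can grow programs large enough to memorise the training set. We prove that the (1+1) GP nevertheless learns every Boolean formula under every input distribution from one fixed, noise-free training set. The function set must contain AND and OR, and must either be contained in {AND, OR, NAND, NOR} or be accompanied by the constant terminal 0. With $O(n)$ terminals and constant confidence, a target with $k$ leaves is learnt to error $\varepsilon$ from $O(k\log(n)/\varepsilon)$ rows in $n^{O(k)}\varepsilon^{-O(1)}$ iterations. For $k\le\sqrt n$, the number of rows and the exponent of $n$ are both of the right order in the worst case. When the constant 0 is available, we also determine the distribution of the evolved function. While the tree grows without bound, its function approaches a Bayesian posterior whose prior is the function of a large random tree. Neutral moves are essential: on some instances the algorithm first fits the training set with expected error at least $1/2-o(1)$ and generalises only later, while its strictly elitist variant never does.

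**Keywords:** Genetic programming · Theory · Generalisation · Bloat · Runtime analysis

## 1 Introduction

Genetic programming (GP) [14] selects programs by their behaviour on a training set, but they are meant to be used on other inputs. With a complete set of primitives, any training set can be fitted by a lookup table, and GP trees tend to grow large enough to hold one. When and why the evolved programs generalise is one of the recognised open issues of the field [22].

Mambrini and Oliveto [19] brought this question into the runtime analysis of Boolean GP. They studied the (1+1) GP and the strictly elitist (1+1) GP\* on conjunctions and parity with minimal function sets, and related the quality of the result to the size of the training set. They left richer primitives, bloat and overfitting for future work. Lissovoi and Oliveto [17] sharpened the results for conjunctions. Doerr, Lissovoi and Oliveto [7] reached a complete set of primitives for conjunctions and disjunctions under the uniform distribution, using a size limit, subtree deletion and a fresh sample in every iteration. Related analyses cover the identification of linear functions [13], bloat on structural problems [6] and Cartesian GP [4]. Guarantees for general targets come from statistical learning theory, and rely on penalising or bounding the program size [10,21].

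In this paper we show that the algorithm of [19] needs no control of the size at all. Suppose that the function set contains AND and OR, and that it is either contained in {AND, OR, NAND, NOR} or accompanied by the terminal 0. This covers Koza's Boolean function set and the primitives of [7]. Suppose also that there are $O(n)$ terminals and that the labels are given by a formula with $k$ leaves. Our main result, Theorem 3, states that for every input distribution, a fixed training set of
$$s=O\big((k\log n+\log(1/\delta))/\varepsilon\big)$$
rows suffices for the following. At any given time beyond $(n^ks/\delta)^{O(1)}$, the current tree has generalisation error at most $\varepsilon$ with probability at least $1-\delta$. The algorithm thus matches the usual sample bound for finding the smallest consistent formula, although it never looks at sizes and does not know $k$. To our knowledge, no guarantee for general targets was known for a GP system without size control.

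When the terminal 0 is present, Theorem 2 explains this by identifying the distribution of the evolved function. It is the limiting distribution of large random trees [15,16], conditioned on fitting the training set. A simple function leaves most of a large tree free, so it has many more representations than a lookup table, and neutral drift moves towards it.

Three further results complete the picture. For any binary function set, and even with noisy labels, the gap between training and generalisation error is bounded at all times in terms of the number of strict improvements (Theorem 1). The time $n^{\Theta(k)}$ is necessary for some targets and distributions (Theorem 4). Finally, neutral moves can remove overfitting that has already occurred (Theorem 5), an instance of the delayed generalisation known as grokking [23]. Our time bound is comparable to that of exhaustive search, so it does not replace the fast bounds for conjunctions in [7,17]. The contribution is to establish what the algorithm converges to, and by when.

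That a random consistent hypothesis generalises is known from work on neural networks [3,25]. What has to be proved here is that the search process produces such a hypothesis. Harel et al. [12] bound the generalisation gap of Markovian training at positive temperature, whereas elitist selection has temperature zero. Counting improvements also appears in the Ladder mechanism [1]. Our proofs combine the entropy method for particle systems [11], canonical paths [5] and Rémy's growth of random trees [24].

Section 2 defines the algorithms and the prior. Section 3 contains the results for arbitrary function sets, Section 4 the main theorems, and Section 5 the lower bounds. Open problems are discussed in the Conclusions.

## 2 Preliminaries

A program is an ordered binary tree with internal nodes from a set $F$ of binary Boolean functions and leaves from a finite set $L$ of terminals. A terminal is a Boolean function of the input, such as a variable $x_i$, its negation or a constant. We write $|Y|$ for the number of leaves of $Y$, and put
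$$\kappa=4|F||L|.$$

A training set $S$ is a list of $s\ge1$ labelled inputs, called rows. The fitness $e(Y)$ is the number of rows on which $Y$ is wrong, and $Y$ *fits* $S$ if $e(Y)=0$. When the rows are drawn independently from a distribution, $\mathrm{err}(Y)$ is the probability that $Y$ is wrong on a fresh row.

**Algorithm 1.** (1+1) GP [8,19]

1. Let $X_0$ be a uniformly random terminal.
2. For $t=0,1,\dots$, let $Y=\text{HVL-Prime}(X_t)$. Set $X_{t+1}=Y$ if $e(Y)\le e(X_t)$, and $X_{t+1}=X_t$ otherwise.

**Algorithm 2.** HVL-Prime. Apply one of three operations, making all choices uniformly at random.

- INS: replace the subtree $A$ at some node by a gate from $F$ whose children are $A$ and a terminal, in either order.
- DEL: remove a leaf and replace its parent by its sibling.
- SUB: replace a leaf by a terminal.

In [19] the run starts from an empty tree, which is worse than all others. We start the clock at the first insertion, and regard deleting the only leaf as no change. Later papers call this algorithm RLS-GP. The (1+1) GP\* accepts $Y$ only if $e(Y)<e(X_t)$. Such an iteration is called an *improvement*, and a run has at most $s$ of them. Note that $|X_t|\le t+1$.

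Let $Q(X,Y)$ be the probability that HVL-Prime turns $X$ into $Y$. Let $N_m$ be the number of trees with $m$ leaves, and let $\pi(Y)=1/N_{|Y|}$. Thus $\pi$ gives total weight 1 to each size.

**Lemma 1.** *The following hold.*

1. *$N_m$ is non-decreasing, and $\kappa^{-a}\le N_m/N_{m+a}\le(a+1)^2\kappa^{-a}$ for all $m\ge 1$, $a\ge0$.*
2. *$\pi(X)Q(X,Y)=\pi(Y)Q(Y,X)$.*
3. *INS turns a uniform tree with $m$ leaves into a uniform tree with $m+1$ leaves.*
4. *$Q(X,X)\ge1/\kappa$. If $Y$ arises from $X$ by one insertion or deletion, then $Q(X,Y)\ge1/(3\kappa|X|)$.*

*Proof.* A tree with $m$ leaves admits $2(2m-1)|F||L|$ insertions. Pairs of such a tree and an insertion correspond bijectively to trees with $m+1$ leaves and a marked leaf [24]. This proves item 3 and the identity
$$2(2m-1)|F||L|\,N_m=(m+1)N_{m+1}.$$
The bijection and the identity give item 2 for INS and DEL, and SUB is symmetric. The identity also gives $\kappa N_m/N_{m+1}=(2m+2)/(2m-1)$, which lies between $1$ and $((m+1)/m)^2$. Item 1 follows, using $\kappa\ge4$. For item 4, SUB leaves the tree unchanged with probability $1/|L|$, and there are at most $\kappa|X|$ insertions or deletions to choose from. □

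A *context* $C$ is a tree in which one leaf is a hole $\square$. We write $|C|$ for the number of other leaves, and $C[A]$ for the tree with $A$ in the hole. The number of contexts of size $a$ is
$$c_a=u_a\kappa^a,\qquad u_a=\binom{2a}{a}4^{-a}.$$
By the bijection above, a random insertion turns a uniform context of size $a$ into a uniform context of size $a+1$. Any context can be *removed* from around a subtree by deleting its leaves in a fixed order, and *grown* around a subtree by the reverse insertions.

Read from the root to the hole, a context is a sequence of *blocks*. A block consists of a gate, a side, and a tree $B$ attached on that side. Give it the weight $\kappa^{-|B|}$. The blocks with $m$ leaves have total weight $2|F|N_m\kappa^{-m}=u_{m-1}-u_m$, so the weights form a probability distribution. A sequence of independent blocks begins with $C$ with probability $\kappa^{-|C|}$.

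A context is *closed* if, on every input, its output does not depend on the value in the hole. It then computes a Boolean function. Let $\mathcal C$ be the set of closed contexts with no shorter closed prefix, and let $\mathcal C_R$ contain those of size at most $R$. For a Boolean function $\varphi$ define
$$\rho(\varphi)=\sum_{C\in\mathcal C\text{ computing }\varphi}\kappa^{-|C|}.$$
The next lemma shows that $\rho$ is the limiting distribution studied in [15,16]. The description by blocks follows the local limit point of view of [2].

**Lemma 2.** *Let $F$ contain AND and OR, let $R\ge1$ be an integer, and put $\theta=4\kappa^2/\sqrt R$.*

1. *$\rho$ is a probability distribution, and $\sum_{C\in\mathcal C_R}\kappa^{-|C|}\ge1-\theta$.*
2. *The trees $C[A]$ with $C\in\mathcal C_R$ and $|A|>R$ are all distinct.*
3. *The function of a uniform tree with $m$ leaves converges in distribution to $\rho$ as $m\to\infty$.*
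4. *If $\varphi$ is computed by a tree with $k$ leaves, then $\rho(\varphi)\ge\kappa^{-2k}$.*

*Proof.* Draw independent blocks until the context is closed. Two consecutive blocks that form $z\wedge(z\vee\square)$ for a terminal $z$ close it, and this has probability at least $\kappa^{-2}$. Hence at most $2\kappa^2$ blocks are drawn in expectation. A block has more than $i$ leaves with probability $u_i$, so
$$E[\min(|B|,R)]=\sum_{i<R}u_i=2Ru_R\le2\sqrt R.$$
Wald's identity and Markov's inequality give item 1.

In item 2, $A$ holds more than half of the leaves. Two such subtrees of one tree are nested, so one of the two contexts is a prefix of the other, and they are equal by minimality.

For $m>2R$, item 2 and Lemma 1 show that a uniform tree computes $\varphi$ with probability at least $\sum\kappa^{-|C|}$, where the sum is over the $C\in\mathcal C_R$ computing $\varphi$. This gives item 3. If $G$ computes $\varphi$, then the context $(\square\wedge G)\vee G$ is closed and computes $\varphi$, which gives item 4. □

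## 3 Analysis for Arbitrary Function Sets

In this section $F$ and $L$ are unrestricted. For a fixed training set, put $f_t(Y)=P(X_t=Y)/\pi(Y)$. Then $f_0$ is 1 on single leaves and 0 elsewhere. By Lemma 1,
$$f_{t+1}(Y)=\sum_XQ(Y,X)\,J_t(Y,X),\qquad J_t(Y,X)=\begin{cases}f_t(X)&\text{if }e(X)=e(Y),\\ f_t(X)+f_t(Y)&\text{if }e(X)>e(Y),\\ 0&\text{if }e(X)<e(Y).\end{cases}\tag{1}$$
In the middle case, $f_t(X)$ accounts for improvements from $X$ to $Y$, and $f_t(Y)$ for rejected mutations of $Y$.

### 3.1 Analysis of Improvements

Each iteration reveals something about $S$ through the acceptance or rejection of the offspring. Theorem 1 shows that the cost of this in generalisation is governed by the number of improvements. Let $I_t$ be the number of improvements in the first $t$ iterations.

**Lemma 3.** *For every training set, $P(X_t=Y,\ I_t=j)\le\binom tj\pi(Y)$.*

*Proof.* Let $f_t^j(Y)$ be the left-hand side divided by $\pi(Y)$. It satisfies (1) with superscript $j$ throughout, except that the middle case becomes $f_t^{j-1}(X)+f_t^j(Y)$. By induction, $f_{t+1}^j$ is an average of numbers that are at most $\binom t{j-1}+\binom tj=\binom{t+1}j$. □

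**Theorem 1.** *Let the rows be drawn independently from any distribution on labelled inputs, and let $0<\delta<1$. With probability at least $1-\delta$, the (1+1) GP satisfies, for all $t$ simultaneously,*
$$\left|\mathrm{err}(X_t)-\frac{e(X_t)}s\right|\le\sqrt{\frac{(I_t+4)\ln(t+2)+\ln(2/\delta)}{2s}}.$$

*Proof.* Fix $t$, $j\le t$ and a tree $Y$ with $|Y|\le t+1$. By Hoeffding's inequality, $S$ makes the bound false for $X_t=Y$ and $I_t=j$ with probability at most $\delta(t+2)^{-j-4}$. Given any such $S$, the event $\{X_t=Y,\ I_t=j\}$ has probability at most $(t+2)^j\pi(Y)$ by Lemma 3. Summing over $Y$, $j$ and $t$ gives at most $\delta\sum_{t\ge0}(t+1)^2(t+2)^{-4}<\delta$. □

### 3.2 Analysis of Neutral Moves

Theorem 1 is of no use once $I_t$ is of order $s$, as it may be when the training set is memorised. To go further, we show that at most times $f_t$ is nearly invariant under neutral mutations. Put $g_t=\sqrt{f_t}$ and
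$$\nabla_t(X,Y)=\begin{cases}|g_t(X)-g_t(Y)|&\text{if }e(Y)=e(X),\\ g_t(X)&\text{if }e(Y)<e(X),\\ 0&\text{if }e(Y)>e(X),\end{cases}$$
$$\Delta_t(X)^2=\sum_YQ(X,Y)\nabla_t(X,Y)^2,\qquad \mathcal E_t=\sum_X\pi(X)\Delta_t(X)^2.$$

**Lemma 4.** *For every training set and every $T\ge1$,*
$$\sum_{t<T}\mathcal E_t\le4\kappa s\ln(T+1),\qquad \max_{t\le T}E|X_t|\le1+s+\sqrt{4\kappa sT\ln(T+1)}.$$

*Proof.* Let $\phi(a)=a\ln a$ and $H_t=\sum_Y\pi(Y)\phi(f_t(Y))$. Then $H_0=0$. Also $H_T\ge-\ln(T+1)$ by Jensen's inequality, because the support of $f_T$ has weight at most $T+1$. Let $p_t$ be the probability that the iteration from $t$ to $t+1$ is an improvement, so that $\sum_tp_t\le s$.

Put $H_t'=\sum_{Y,X}\pi(Y)Q(Y,X)\phi(J_t(Y,X))$. Reversibility gives
$$H'_t-H_t=\sum_{e(X)>e(Y)}\pi(Y)Q(Y,X)\big[\phi(f_t(X)+f_t(Y))-\phi(f_t(X))-\phi(f_t(Y))\big].$$
By the log-sum inequality, $\phi(a+b)-\phi(a)-\phi(b)\le a\ln(T+1)+b\ln(1+1/T)$. Hence
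$$H'_t-H_t\le p_t\ln(T+1)+1/T.$$

For $a\ge0$ and $m>0$ we have $a\ln(a/m)-a+m\ge(\sqrt a-\sqrt m)^2$. So every non-negative random variable $V$ satisfies $E\phi(V)-\phi(EV)\ge\mathrm{Var}\sqrt V$. Take $V=J_t(Y,X)$ with $X$ drawn from $Q(Y,\cdot)$. Its mean is $f_{t+1}(Y)$. With $V'$ an independent copy,
$$\mathrm{Var}\sqrt V=\tfrac12E(\sqrt V-\sqrt{V'})^2\ge Q(Y,Y)\,E(\sqrt V-g_t(Y))^2\ge\Delta_t(Y)^2/\kappa.$$
Therefore $H'_t-H_{t+1}\ge\mathcal E_t/\kappa$. Summing over $t<T$ gives $\sum_t\mathcal E_t\le\kappa((s+1)\ln(T+1)+1)$, which implies the first claim.

For the second, pair each neutral move with its reverse. By the Cauchy–Schwarz inequality,
$$E|X_{t+1}|-E|X_t|\le p_t+\tfrac12\sum_{e(X)=e(Y)}\pi(X)Q(X,Y)\,|f_t(X)-f_t(Y)|\le p_t+\sqrt{\mathcal E_t}.$$
Sum over $t$ and use $\sum_{t<T}\sqrt{\mathcal E_t}\le(T\sum_{t<T}\mathcal E_t)^{1/2}$. □

Informally, the tree has about $\sqrt T$ leaves while $\mathcal E_t$ is about $1/T$. So even the mutations at one particular node are frequent enough to reach equilibrium, and the next section exploits this.

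## 4 Analysis for Function Sets Containing AND and OR

From now on $F$ contains AND and OR. In this section we also assume one of the following.

- **(A)** $F\subseteq\{\text{AND},\text{OR},\text{NAND},\text{NOR}\}$.
- **(B)** $L$ contains the constant 0.

If both hold, either case of the argument may be used. We fix a training set $S$, a tree $G$ with $k$ leaves that fits it, a time $T$, and an integer $R\ge1$.

Put $\beta=\kappa^ksR$. We assume that $T$ exceeds a sufficiently large absolute power of $\beta$. A quantity is *negligible* if its absolute value is at most $\beta^aT^{-1/a}$ for an absolute constant $a$. Negligibility is preserved by adding a bounded number of terms, by square roots, and by multiplication with $(\beta\ln T)^{O(1)}$. We write $\eta$ for a negligible quantity, which may differ between occurrences.

Call a time $t<2T$ *quiet* if $\mathcal E_t\le T^{-19/20}$. By Lemma 4, only $\eta T$ of these times are not quiet. Moreover,
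$$P(|X_t|>T^{3/5})\le\eta\qquad\text{for all }t\le2T.\tag{2}$$

### 4.1 Analysis of Fitting and Drift

We compare each tree with one in which it has been turned into inactive code. Lemma 5 shows that at a quiet time the two have nearly the same value of $g_t$. Lemma 6 shows that the inactive code behaves like a random tree. Lemma 7 carries these conclusions over to the prescribed time $T$.

In case (A), call a node $v$ *positive* if an even number of NAND and NOR gates lie strictly above it, and *negative* otherwise. Put $G_v=G$ if $v$ is positive. Put $G_v=G\circ G$ if $v$ is negative, where $\circ$ is a fixed negating gate of $F$. Let $\gamma_v$ be the function computed by $G_v$. In case (B) these definitions are needed only for the root, which is positive.

To *wrap* the subtree $A$ at $v$ means to replace it by
$$(A\wedge G_v)\vee G_v,$$
which computes $\gamma_v$ whatever $A$ is. In case (A) with $|Y|\ge2$, the *slots* of $Y$ are the two subtrees of the root. In all other cases the only slot is $Y$ itself. Let $\Psi(Y)$ be $Y$ with its slots wrapped. Then $\Psi$ is injective, $\Psi(Y)$ computes the same function as $G$, and $|\Psi(Y)|\le|Y|+8k$.

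Fix a quiet time $t$ and drop it from $g_t$, $\nabla_t$ and $\Delta_t$. Put
$$h(Y)=g(\Psi(Y)),\qquad \nu(Y)=\pi(Y)h(Y)^2.$$
We regard $\nu$ as a measure on trees. Since $\pi(Y)\le\kappa^{8k}\pi(\Psi(Y))$,
$$\sum_Y\nu(Y)\le\kappa^{8k},\qquad\sum_Y\pi(Y)\Delta(\Psi(Y))^2\le\kappa^{8k}\mathcal E_t.\tag{3}$$
By averaging, we can choose an integer $M\in[T^{3/5},2T^{3/5}]$ with
$$\nu(M<|Y|\le M+R)\le\eta.\tag{4}$$
Let $\mathcal T$ be the set of trees with at most $M+R$ leaves.

**Lemma 5.** *At a quiet time $t$ we have $P(e(X_t)>0)\le\eta$. For every set $\mathcal B$ of trees that fit $S$,*
$$|P(X_t\in\mathcal B)-\nu(\mathcal B\cap\mathcal T)|\le\eta.$$

*Proof.* Put $D(Y)=|g(Y)-\mathbf 1[e(Y)=0]\,h(Y)|$. By (2), (3) and the triangle inequality in $\ell^2(\pi)$, it suffices to prove
$$\sum_{Y\in\mathcal T}\pi(Y)D(Y)^2\le\eta.\tag{5}$$

Call a sequence of insertions and deletions from $Y$ to $\Psi(Y)$ *safe* if no tree on it has training error above $e(Y)$. For a safe path,
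$$D(Y)\le\sum_{\text{steps }X\to X'}\nabla(X,X')\le\sum_{X\text{ on the path}}\sqrt{3\kappa|X|}\,\Delta(X).\tag{6}$$
If $e(Y)=0$, the first inequality is the triangle inequality. Otherwise, apply the triangle inequality up to the first step $X\to X'$ that lowers the error, where $\nabla(X,X')=g(X)$. The second inequality follows from Lemma 1.

*Two operations.* Say that a function $\alpha'$ is *as good as* $\alpha$ at $v$ if $\alpha'$ agrees with $\gamma_v$ on every input on which $\alpha$ does. At the root, this implies that the training error is no larger. In case (A), replacing the function at a child by one that is as good yields a function at the parent that is as good. This follows from the monotonicity of AND and OR and the definition of the signs.

(a) Let $A$ be the subtree at $v$, and let $z$ be a terminal with $z\le A$ pointwise. We wrap $A$ by
$$A\to A\vee z\rightsquigarrow A\vee(z\wedge G_v)\to A\vee G_v\rightsquigarrow(A\wedge G_v)\vee G_v,$$
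where $\rightsquigarrow$ grows the context $\square\wedge G_v$. Every intermediate function has the form $A$, $A\vee\gamma_v$ or $(A\wedge B)\vee\gamma_v$ for some $B$. Each of these is as good as $A$.

(b) In case (A), let $v$ have children $u$ and $w$, so that $\gamma_u=\gamma_w$. Suppose that the subtree at $u$ computes $\gamma_u$. Let any sequence of insertions and deletions be given that turns the subtree $B$ at $w$ into a tree $B'$ computing $\gamma_u$. If the gate at $v$ is AND or NAND, grow $\square\vee G_w$ around $B$, perform the given sequence, and remove the context again. During the growth, the conjunction of the children of $v$ lies between $\gamma_u\wedge B$ and $\gamma_u$. From then on it equals $\gamma_u$. So the function at $v$ is always as good as at the start. For OR and NOR, use $\square\wedge G_w$ in the same way.

*The paths.* In case (B), operation (a) at the root with $z=0$ is a safe path. We call it the *stage* at the root.

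In case (A), let $Y^v$ be $Y$ with $v$ wrapped if $v$ is a leaf, and with both children of $v$ wrapped otherwise. The subtree at $v$ in $Y^v$ computes $\gamma_v$, and $Y^{\mathrm{root}}=\Psi(Y)$. The stage at a leaf $v$ leads from $Y$ to $Y^v$ by operation (a), with $z$ the terminal at $v$.

The stage at an internal node $v$, entered from its child $u$, leads from $Y^u$ to $Y^v$. It first uses (b) to wrap the other child $w$. If $u$ is internal, it then uses (b) with $u$ and $w$ exchanged, to unwrap the children of $u$ and to wrap $u$. Starting at any leaf and passing through the stages of its ancestors gives a safe path.

Every stage has $O(k)$ steps, and its trees have at most $|Y|+O(k)$ leaves. Each such tree $X$ agrees with $Y$ outside the subtree at $v$. Inside, it is a fixed expression in $G$ and at most three untouched subtrees of $Y$. The expression is determined by the step number, the sign of $v$, the side of $u$, and the labels of $v$ and $u$ in $Y$. Hence, given $X$ and its node $v$, there are only $\kappa^{O(1)}k$ possibilities for $Y$, the stage and the step.

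*Averaging.* In case (A), choose the starting leaf by descending from the root with fair coin flips. The path then has a stage at $v$ with probability $2^{-\mathrm{depth}(v)}$, and at most two different stages are possible at $v$. For every tree $X$,
$$\sum_{v\in X}2^{-\mathrm{depth}(v)}\le1+\log_2|X|,$$
because the sum is one plus the entropy of the leaf reached by such a descent.

Average (6) and apply the Cauchy–Schwarz inequality. In both cases, for $Y\in\mathcal T$,
$$D(Y)^2\le O(k\kappa M\ln M)\sum_{v\in Y}2^{-\mathrm{depth}(v)}\sum_{X\text{ in a stage at }v}\Delta(X)^2.$$
Multiply by $\pi(Y)\le\kappa^{O(k)}\pi(X)$ and sum over $Y$. The node $v$ has the same depth in $X$ as in $Y$. By the count above, the result is at most $\kappa^{O(k)}M\ln^2(M)\,\mathcal E_t$, which is negligible. This proves (5). □

Fix one of the slots, and write $C\cdot Y$ for $Y$ with this slot $A$ replaced by $C[A]$. In case (A) this notation is used only for $|Y|\ge2$. For a given size $|C|=i$, a tree can be written as $C\cdot Y$ in at most $i+1$ ways. Indeed, the candidates for $A$ are disjoint subtrees with $b\ge1$ leaves each, inside a slot with $b+i$ leaves.

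**Lemma 6.** *At a quiet time,*
$$\sum_{Y\in\mathcal T}\ \sum_{|C|\le R}\pi(C\cdot Y)\,\big(h(C\cdot Y)-h(Y)\big)^2\le\eta.\tag{7}$$
*Moreover, let $\mathcal C'\subseteq\mathcal C_R$, and let $\Lambda$ be a set of trees with at most $M$ leaves whose chosen slot has more than $R$ leaves. Then*
$$\nu(\{C\cdot Y:C\in\mathcal C',\ Y\in\Lambda\})\ge\nu(\Lambda)\sum_{C\in\mathcal C'}\kappa^{-|C|}-\eta.\tag{8}$$

*Proof.* Let $C_0=\square,C_1,C_2,\dots$ be obtained by random insertions, so that $C_i$ is uniform of size $i$. The trees $\Psi(C_i\cdot Y)$ and $\Psi(C_{i+1}\cdot Y)$ differ by one insertion, and both fit $S$. By Lemma 1,
$$\big(h(C_{i+1}\cdot Y)-h(C_i\cdot Y)\big)^2\le O(\kappa M)\,\Delta(\Psi(C_i\cdot Y))^2.$$
For $|Y|=m$ and $a\le R$, the Cauchy–Schwarz inequality therefore gives
$$\sum_{|C|=a}\pi(C\cdot Y)\big(h(C\cdot Y)-h(Y)\big)^2\le O(\kappa MR)\sum_{i<a}\frac{c_a}{c_iN_{m+a}}\sum_{|C|=i}\Delta(\Psi(C\cdot Y))^2.$$
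Since $c_a/c_i\le\kappa^{a-i}$, Lemma 1 bounds the fraction by $(R+1)^2/N_{m+i}=(R+1)^2\pi(C\cdot Y)$. Sum over $Y$ and $a$, and recall that for each $i$ a tree occurs at most $i+1$ times. By (3), the total is at most $\kappa^{O(k)}R^{O(1)}M\mathcal E_t$. This proves (7).

The trees in (8) are distinct by Lemma 2. By (7) and the triangle inequality in $\ell^2$, the square root of their mass is at least
$$\Big(\sum_{C\in\mathcal C',\,Y\in\Lambda}\pi(C\cdot Y)h(Y)^2\Big)^{1/2}-\eta.$$
Now use $\pi(C\cdot Y)\ge\kappa^{-|C|}\pi(Y)$, square, and apply (3). □

**Lemma 7.** *There is a quiet time $t$ such that $|P(X_T\in\mathcal B)-P(X_t\in\mathcal B)|\le\eta$ for every set $\mathcal B$ of trees.*

*Proof.* Let $t$ be the first quiet time from $T$ onwards, so that $t-T\le\eta T$. Let $T_0=\lfloor T/2\rfloor$. There is a quiet time in $[T/4,T_0]$ and the error never increases, so $P(e(X_{T_0})>0)\le\eta$ by Lemma 5. We may thus assume that $\mathcal B$ consists of fitting trees with at most $2T$ leaves. It suffices to compare
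$$\psi(j)=P\big(e(X_{T_0})=0,\ X_{T_0+j}\in\mathcal B\big)$$
at $j=T-T_0$ and $j=t-T_0$. Both lie in the interval $U=[T-T_0,\,2T-1-T_0]\subseteq[T/2,3T/2]$.

On the fitting trees, the transition operator $K$ of the algorithm is self-adjoint on $\ell^2(\pi)$. Its holding probabilities are at least $1/\kappa$, so its spectrum lies in $[-1+2/\kappa,1]$. Let $f$ be the restriction of $f_{T_0}$ to these trees. Lemma 3 gives $\|f\|^2\le\max f\le(2T)^s$, and also $\|\mathbf 1_{\mathcal B}\|^2\le2T$. By the spectral theorem,
$$\psi(j)=\langle K^jf,\mathbf 1_{\mathcal B}\rangle=\int\lambda^j\,d\sigma(\lambda)$$
for a real signed measure $\sigma$ of total variation at most $(2T)^s$.

For integers $j\in U$, the part $\lambda\le0$ contributes at most $(2T)^s(1-2/\kappa)^{T/2}\le1/T$ in absolute value. The part $\lambda>0$ is analytic in $j$, and bounded by $(2T)^s$, on the half-plane $\mathrm{Re}\,j>0$. Let $p$ be its Taylor polynomial at $T$ of degree $d=\lceil(s+1)\log_2(2T)\rceil$. By Cauchy's estimates, $p$ approximates this part on $U$ within $(2T)^s2^{-d}\le1/T$. Hence $|p-\psi|\le2/T$ and $|p|\le2$ at the integers of $U$.

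We now argue as in [20]. The inequality of A. A. Markov states that a real polynomial of degree $d$ on an interval of length $\ell$ satisfies $\max|p'|\le2d^2\ell^{-1}\max|p|$. On $U$ we have $\ell=T-1\ge2d^2$ and $\max|p|\le2+\frac12\max|p'|$. It follows that $\max|p'|\le8d^2/(T-1)$. The two values of $\psi$ therefore differ by at most $8d^2(t-T)/(T-1)+4/T$, which is negligible. □

### 4.2 Analysis of the Evolved Distribution

Let $Z$ be the set of Boolean functions that fit $S$, and let $\rho_S=\rho(\,\cdot\mid Z)$ be the posterior. Theorem 2 shows that in case (B) the algorithm samples from $\rho_S$, and that it bloats while doing so. Below, $c$ denotes a sufficiently large absolute constant, which may differ between theorems.

**Theorem 2.** *Let $F$ contain AND and OR, and let $0\in L$. Let $S$ be any training set of $s$ rows that is fitted by some tree with $k$ leaves. Let $0<\delta\le1/2$ and $T\ge(\kappa^ks/\delta)^c$. Then the distribution of the function computed by the tree $X_T$ of the (1+1) GP is within total variation distance $\delta$ of $\rho_S$. Furthermore, $T^{2/5}\le|X_T|\le T^{3/5}$ with probability at least $1-\delta$.*

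*Proof.* Take $R=\lceil(16\kappa^{8k+2}/\delta)^2\rceil$, so that $\theta\kappa^{8k}\le\delta/4$. For $c$ large enough, the standing assumption on $T$ holds and the final negligible terms are at most $\delta/2$. By Lemma 7, we may work at a quiet time $t$.

*Size.* Let $Y_m$ be a uniform tree with $m$ leaves, and let $Y_{m+1}$ arise from it by INS. Put $\nu_m=\nu(|Y|=m)=E[h(Y_m)^2]$. Each insertion into $Y_m$ corresponds to a neutral insertion into $\Psi(Y_m)$, which has $m+2k$ leaves. Comparing their probabilities gives
$$E\big(h(Y_{m+1})-h(Y_m)\big)^2\le3(4k+1)\,E\big[\Delta(\Psi(Y_m))^2\big].$$
By (3) and the Cauchy–Schwarz inequality, $\sum_m|\nu_{m+1}-\nu_m|\le\kappa^{O(k)}\sqrt{\mathcal E_t}$. As $\nu_m=0$ for large $m$, we obtain
$$\nu_m\le\kappa^{O(k)}T^{-19/40}\qquad\text{for all }m.\tag{9}$$
So $\nu(|Y|<T^{2/5})$ is negligible. Together with Lemma 5 and (2), this proves the claim on the size.

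*Distribution.* Let $\Lambda=\{Y:R<|Y|\le M\}$ and $w=\nu(\Lambda)$. By (4) and (9), $\nu(\mathcal T)\le w+\eta$. For a set $\Phi$ of functions, let $\bar\nu(\Phi)$ be the $\nu$-mass of the trees in $\mathcal T$ that compute a member of $\Phi$. Apply (8) to the contexts in $\mathcal C_R$ that compute a member of $\Phi$. By Lemma 2 and (3),
$$\bar\nu(\Phi)\ge w\rho(\Phi)-\delta/4-\eta.$$
The same bound for the complement of $\Phi$ gives $\bar\nu(\Phi)\le w\rho(\Phi)+\delta/4+\eta$. By Lemma 5, every $\Phi\subseteq Z$ then satisfies
$$|P(X_t\text{ computes a member of }\Phi)-w\rho(\Phi)|\le\delta/4+\eta.$$
The choice $\Phi=Z$ shows that $|1-w\rho(Z)|\le\delta/4+\eta$. Since $w\rho(\Phi)=w\rho(Z)\rho_S(\Phi)$, the probability above is within $\delta/2+\eta$ of $\rho_S(\Phi)$. Functions outside $Z$ have negligible total probability by Lemma 5. □

### 4.3 Analysis of the Generalisation Error

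Without a constant, the neutral moves need not connect the fitting trees. For example, take $F=\{\text{AND},\text{OR}\}$, $L=\{x_1,x_2,\bar x_1,\bar x_2\}$ and the truth table of $x_1\oplus x_2$. No fitting tree has a leaf as a child of the root, so the root gate is frozen once the table is fitted. The main theorem holds in case (A) nevertheless, because it needs only an upper bound on the probability of bad functions.

**Theorem 3.** *Let $F$ contain AND and OR, and assume (A) or (B). Let $S$ consist of $s$ inputs drawn independently from an arbitrary distribution and labelled by a tree with $k$ leaves over $F$ and $L$. Let $0<\varepsilon,\delta\le1/2$, and let $s$ and the time $T$ satisfy*
$$s\ge\frac c\varepsilon\Big(k\ln\kappa+\ln\frac1\delta\Big),\qquad T\ge\Big(\frac{\kappa^ks}{\delta}\Big)^c.$$
*Then, with probability at least $1-\delta$, the tree $X_T$ of the (1+1) GP fits $S$ and satisfies $\mathrm{err}(X_T)\le\varepsilon$.*

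*Proof.* Let $G$ be the target tree. Call a tree or function *bad* if it fits $S$ and has generalisation error above $\varepsilon$. A fixed function is bad with probability at most $e^{-\varepsilon s}$ over $S$.

In case (B), Lemma 2 gives $\rho(Z)\ge\kappa^{-2k}$. Hence $E[\rho_S(\text{bad})]\le\kappa^{2k}e^{-\varepsilon s}\le\delta/2$, and Theorem 2 with $\delta/2$ completes the proof.

In case (A), take $R$ as in the proof of Theorem 2. Fix $S$ and the quiet time of Lemma 7. By Lemmas 5 and 7 and by (4), the probability that $X_T$ is bad or does not fit $S$ is at most
$$\nu(\text{bad trees with at most }M\text{ leaves})+\eta.$$
Some single terminal is bad with probability at most $\kappa e^{-\varepsilon s}$ over $S$. We exclude this event, and consider only trees with two slots.

*Irregular slots.* Call a slot *regular* if it equals $C[A]$, where $|C|\le R$ and either $C$ is closed or $A$ is a leaf. Every slot with at most $R$ leaves is regular.

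Choose the left or the right slot. Let $\Lambda$ be the set of trees with at most $M$ leaves in which this slot has more than $R$ leaves. In each tree $C\cdot Y$ with $C\in\mathcal C_R$ and $Y\in\Lambda$, the slot is regular. By (8), these trees have mass at least $(1-\theta)\nu(\Lambda)-\eta$. By (4), all but a negligible part of this mass lies in $\Lambda$. So the members of $\Lambda$ in which the slot is irregular have mass at most $\theta\kappa^{8k}+\eta\le\delta/4+\eta$. The two slots together contribute at most $\delta/2+\eta$.

*Regular slots.* Call a pair $(C_1,C_2)$ of contexts of size at most $R$ *misleading* if $C_1[z_1]\circ C_2[z_2]$ is bad for some gate $\circ$ and terminals $z_1,z_2$. Put
$$\Omega(S)=\sum_{(C_1,C_2)\text{ misleading}}\kappa^{-|C_1|-|C_2|}.$$
The contexts of each size have total weight $u_a\le1$. Hence
$$E[\Omega(S)]\le(R+1)^2\kappa^2e^{-\varepsilon s}.\tag{10}$$

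Every bad tree with at most $M$ leaves and two regular slots can be written as $Y''=C_1\cdot Y'$ with $Y'=C_2\cdot Y$. Here $C_1$ acts on the left slot, $C_2$ acts on the right slot, $2\le|Y|\le M$, and $(C_1,C_2)$ is misleading. We have
$$h(Y'')^2\le3h(Y)^2+3\big(h(Y')-h(Y)\big)^2+3\big(h(Y'')-h(Y')\big)^2.$$
Multiply by $\pi(Y'')$ and sum over all such triples $(C_1,C_2,Y)$.

- The third term gives a negligible sum by (7), because each $Y'$ arises from at most $(R+1)^2$ pairs $(C_2,Y)$.
- The second term gives a negligible sum by (7), because $\sum_{|C_1|\le R}\pi(Y'')\le(R+1)^3\pi(Y')$ by Lemma 1.
- In the first term, $\pi(Y'')\le(2R+1)^2\kappa^{-|C_1|-|C_2|}\pi(Y)$ by Lemma 1. By (3), its sum is at most $3(2R+1)^2\kappa^{8k}\Omega(S)$.

The negligible bounds do not depend on $S$. Taking expectations and using (10), the failure probability is at most
$$\delta/2+\eta+O(R^4\kappa^{8k+2})\,e^{-\varepsilon s}.$$
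Since $R=(\kappa^k/\delta)^{O(1)}$, this is at most $\delta$ for $c$ large enough. □

With $O(n)$ terminals we have $\kappa=O(n)$. The time bound is then polynomial for every fixed $k$, and every polynomial-size formula is eventually learnt from polynomially many rows.

Parity is an example. Since $a\oplus b=(a\vee b)\wedge(a\text{ NAND }b)$, the parity of $n$ variables has a tree with $O(n^2)$ leaves over Koza's function set. For constant $\delta$, the (1+1) GP therefore learns it from $O(n^2\log(n)/\varepsilon)$ rows, in $n^{O(n^2)}\varepsilon^{-O(1)}$ iterations. This complements the negative result of [19], which concerns polynomial time and $F=\{\text{XOR}\}$.

## 5 Lower Bounds

In this section we show that the requirements of Theorem 3 on rows, time and neutral moves cannot be dropped.

### 5.1 Analysis of the Number of Rows and Iterations

Conjunctions of at most $k$ out of $n$ variables have VC dimension at least $k\lfloor\log_2(n/k)\rfloor$ [18]. For $\varepsilon\le1/8$ and $\delta\le1/100$, learning a class of VC dimension $d\ge2$ under all distributions requires $\Omega(d/\varepsilon)$ rows [9]. So for $k\le\sqrt n$, no algorithm improves on $k\log(n)/\varepsilon$ by more than a constant factor. Theorem 4 gives the corresponding bound on the time taken by the (1+1) GP.

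**Theorem 4.** *Let $F$ contain AND and OR, and let $L$ be $\{x_1,\dots,x_n\}$, with or without the constant 0. For $1\le k\le\sqrt n$ there is an input distribution with the following property. For the target $x_1\wedge\dots\wedge x_k$ and any $s\ge ck\ln n$, with probability $1-o(1)$ the (1+1) GP has $\mathrm{err}(X_t)\ge1/3$ for all $t\le n^{k/100}$.*

*Proof.* The variables $x_{k+1},\dots,x_n$ are always 0. Call them, and the constant, *null* terminals. With probability $1/3$ the input is the positive one, with $x_1=\dots=x_k=1$. Otherwise exactly one of these $k$ variables, chosen uniformly, is 0.

By Chernoff bounds, with probability $1-o(1)$ there are $s_+\le0.4s$ positive rows, and each negative input occurs at most $s/k$ times. Also with probability $1-o(1)$, $X_0$ is null, so that $e(X_0)=s_+$.

A tree that outputs 0 on the positive input has training error at least $s_+$ and generalisation error at least $1/3$. Consider the first accepted tree that outputs 1 there. It is reached with at most one improvement. Its training error is at most $0.4s$, so it outputs 0 on at least $0.2s$ negative rows, and hence on at least $r=\lceil k/5\rceil$ different negative inputs. Call a tree *sensitive* if it outputs 1 on the positive input and 0 on at least $r$ negative inputs.

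In a sensitive tree, take $r$ such negative inputs. For each of them, follow a path from the root through nodes whose value on it differs from their value on the positive input. These paths end in $r$ leaves with distinct labels from $x_1,\dots,x_k$. No node on them is an AND gate with a null leaf as a child.

The tree thus consists of a binary tree on these $r$ leaves with a context above each of its $2r-1$ nodes, and none of the contexts has a block made of AND and a null leaf. Such blocks have total weight at least $2(n-k)/\kappa\ge1/128$, since $|F|\le16$. The contexts avoiding them therefore have total weight at most 128. There are at most $(4|F|k)^r$ choices for the tree on $r$ leaves. Hence
$$\sum_{Y\text{ sensitive}}\kappa^{-|Y|}\le(4|F|k)^r\kappa^{-r}128^{2r}\le(2^{14}k/n)^r.$$

By Lemma 1, $\pi(Y)\le64|Y|^2\kappa^{-|Y|}$. By Lemma 3, a sensitive tree is reached with at most one improvement by time $T$ with probability at most $64(T+1)^4(2^{14}k/n)^r$. This is $o(1)$ for $T\le n^{k/100}$. □

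### 5.2 Analysis of Strict Selection

Theorem 5 shows that the algorithm can overfit badly before it generalises, even when the target is a single variable.

**Theorem 5.** *Let $n=2N^8+1$, $F=\{\text{AND},\text{OR}\}$, $L=\{x_1,\dots,x_n\}$ and $s=o(N)$, and let the target be $x_1$. For each of the (1+1) GP and the (1+1) GP\* there is an input distribution such that, at time $T=N^7$, the tree $X_T$ fits $S$ with probability $1-o(1)$ and $E[\mathrm{err}(X_T)]\ge1/2-o(1)$.*

*Proof.* The input is determined by a uniform index $j\in\{1,\dots,N\}$. Set $x_1=\ell(j)$ for a labelling $\ell$ to be chosen later. Divide the other variables into $2N$ groups of equal size. For each $i$, the variables of one group equal $\mathbf 1[j=i]$, and those of another equal $\mathbf 1[j\ne i]$.

The terminal $x_1$ is drawn by time $T$ with probability at most $(T+1)/n=o(1)$. Until it is drawn, the run can be coupled with a run on $2N$ terminals, one for each group. We analyse this reduced run, for which $\kappa=16N$.

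A tree that is wrong on a row with index $i$ is improved by inserting either $\vee\,\mathbf 1[j=i]$ or $\wedge\,\mathbf 1[j\ne i]$ at the root. Let $q=P(e(X_T)>0)$, and let $p_t$ be the probability of an improvement in the iteration from $t$ to $t+1$. For $t<T$, Lemma 1 and the Cauchy–Schwarz inequality give
$$q^2\le E\big[\mathbf 1[e(X_t)>0]/|X_t|\big]\,E|X_t|\le3\kappa p_t\,E|X_t|.$$
We have $E|X_t|=O(N\sqrt{T\ln T})$. For the (1+1) GP this is Lemma 4, and for the (1+1) GP\* it follows from $|X_t|\le s+1$. Summing over $t<T$ and using $\sum_tp_t\le s$ yields $q^2=O(N^3\sqrt{\ln(T)/T})=o(1)$, for every $\ell$.

Now choose $\ell$ uniformly at random. The reduced run depends on $\ell$ only through the sampled indices, so its tree is wrong on each other index with probability $1/2$. Its expected error is therefore at least $(1-s/N)/2$, and some fixed $\ell$ attains this bound. The coupling changes both estimates by $o(1)$. □

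The (1+1) GP\* never changes a fitting tree. On these instances it therefore fails permanently with $o(n^{1/8})$ rows. By Theorem 3 with $k=1$, the (1+1) GP needs only $O(\log(n)/\varepsilon)$ rows to reach error $\varepsilon$, with probability $1-1/n$, after $(n/\varepsilon)^{O(1)}$ iterations. When $\varepsilon$ is a small constant, its generalisation error thus drops from at least $1/2-o(1)$ in expectation to at most $\varepsilon$, during a phase in which, with high probability, its fitness does not change.

## 6 Conclusions

We have proved that the (1+1) GP, with primitives of type (A) or (B) and a fixed noise-free training set, learns every formula under every input distribution without bloat control. In the worst case, for $k\le\sqrt n$, the order of the number of rows is optimal, and the order of the exponent in the time bound cannot be improved for this algorithm. With the terminal 0, the evolved function approaches an explicit Bayesian posterior while the tree keeps growing. For this algorithm, large trees are therefore no evidence of overfitting, and stopping at the first perfect fit can be harmful.

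Several questions remain open. We have not identified the limiting distribution in case (A), and function sets containing XOR are covered only when the terminal 0 is present. With noisy labels only Theorem 1 applies. Finally, the proofs rely on the reversibility of mutation, so populations and subtree crossover will require further ideas.

## References

1. Blum, A., Hardt, M.: The Ladder: a reliable leaderboard for machine learning competitions. In: ICML (2015)
2. Broutin, N., Mailler, C.: And/or trees: a local limit point of view. Random Struct. Algorithms **53**(1), 15–58 (2018)
3. Buzaglo, G., Harel, I., Shpigel Nacson, M., Brutzkus, A., Srebro, N., Soudry, D.: How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. In: ICML (2024)
4. Dang, D.-C., Kalkreuth, R., Opris, A.: Runtime analysis of Cartesian genetic programming in evolving Boolean functions. arXiv:2606.15923 (2026)
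5. Diaconis, P., Stroock, D.: Geometric bounds for eigenvalues of Markov chains. Ann. Appl. Probab. **1**(1), 36–61 (1991)
6. Doerr, B., Kötzing, T., Lagodzinski, J.A.G., Lengler, J.: Bounding bloat in genetic programming. In: GECCO (2017)
7. Doerr, B., Lissovoi, A., Oliveto, P.S.: (1+1) genetic programming with functionally complete instruction sets can evolve Boolean conjunctions and disjunctions with arbitrarily small error. Artif. Intell. **319**, 103906 (2023)
8. Durrett, G., Neumann, F., O'Reilly, U.-M.: Computational complexity analysis of simple genetic programming on two problems modeling isolated program semantics. In: FOGA (2011)
9. Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L.: A general lower bound on the number of examples needed for learning. Inf. Comput. **82**(3), 247–261 (1989)
10. Gelly, S., Teytaud, O., Bredeche, N., Schoenauer, M.: A statistical learning theory approach of bloat. In: GECCO, pp. 1783–1784 (2005)
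11. Guo, M.Z., Papanicolaou, G.C., Varadhan, S.R.S.: Nonlinear diffusion limit for a system with nearest neighbor interactions. Commun. Math. Phys. **118**, 31–59 (1988)
12. Harel, I., Wolanowsky, Y., Vardi, G., Srebro, N., Soudry, D.: Temperature is all you need for generalization in Langevin dynamics and other Markov processes. In: NeurIPS (2025)
13. Kötzing, T., Neumann, F., Spöhel, R.: PAC learning and genetic programming. In: GECCO (2011)
14. Koza, J.R.: Genetic Programming: On the Programming of Computers by Means of Natural Selection. MIT Press, Cambridge (1992)
15. Langdon, W.B., Poli, R.: Foundations of Genetic Programming. Springer, Heidelberg (2002)
16. Lefmann, H., Savický, P.: Some typical properties of large AND/OR Boolean formulas. Random Struct. Algorithms **10**(3), 337–351 (1997)
17. Lissovoi, A., Oliveto, P.S.: On the time and space complexity of genetic programming for evolving Boolean conjunctions. J. Artif. Intell. Res. **66**, 655–689 (2019)
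18. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. **2**, 285–318 (1988)
19. Mambrini, A., Oliveto, P.S.: On the analysis of simple genetic programming for evolving Boolean functions. In: EuroGP 2016. LNCS, vol. 9594, pp. 99–114. Springer (2016)
20. Nisan, N., Szegedy, M.: On the degree of Boolean functions as real polynomials. Comput. Complex. **4**, 301–313 (1994)
21. Nomura, M., Hamano, R., Ono, I.: On the generalization bounds of symbolic regression with genetic programming. arXiv:2604.17402 (2026)
22. O'Neill, M., Vanneschi, L., Gustafson, S., Banzhaf, W.: Open issues in genetic programming. Genet. Program. Evolvable Mach. **11**(3–4), 339–363 (2010)
23. Power, A., Burda, Y., Edwards, H., Babuschkin, I., Misra, V.: Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177 (2022)
24. Rémy, J.-L.: Un procédé itératif de dénombrement d'arbres binaires et son application à leur génération aléatoire. RAIRO Inform. Théor. **19**(2), 179–195 (1985)
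25. Valle-Pérez, G., Camargo, C.Q., Louis, A.A.: Deep learning generalizes because the parameter-function map is biased towards simple functions. In: ICLR (2019)
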